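\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Am}{A_{\max}}
\newcommand{\gm}{\gamma_{\max}}
\newcommand{\done}{\hfill\rule{.08in}{.08in}}

\title{Two-Sided Finite-Time Error Bounds for Distributed Linear\\ Stochastic Approximation over Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies consensus-based linear stochastic approximation with Markovian noise when the interaction matrices vary with time and are only row stochastic. Lin, Gupta and Liu bounded the mean-square error for uniformly strongly connected graphs whose absolute probability sequence converges. Both hypotheses are removed here. For every sequence of stochastic matrices, the error is bounded from above and from below in terms of one explicit average of the agents' residuals. The constants and the step-size range are independent of the network and of the number of agents, and the noise term has the optimal order, with no logarithmic factor. The bounds give a necessary and sufficient condition for convergence, which was left open in that work. In its setting, with step-size of order $1/t$, the algorithm converges for all local data exactly when the absolute probability sequence converges in the Ces\`aro sense. The analysis also covers agent-dependent coefficient matrices and, separately, state-dependent weights. It settles two further open cases: the update of Kushner and Yin, and push-sum stochastic approximation with a fixed step-size.
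\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning, agents with private rewards often evaluate a common policy by combining temporal difference (TD) steps with local averaging. The result is a distributed linear stochastic approximation (SA) algorithm driven by a Markov chain. When links are one-way or packets are lost, an agent can normalize the weights of the messages it receives, but not of those it sends. The interaction matrices are then stochastic, time-varying and in general not doubly stochastic. This paper determines when such an algorithm converges, and how fast.

For a single agent, finite-time bounds under Markovian noise appear in \cite{SY,DMNSW}, and mean-square rates of order $1/t$ without logarithmic factors in \cite{CDBM,HKM}. Distributed bounds for doubly stochastic weights include \cite{DMR,Wai}. Asymptotic results for row stochastic weights go back to \cite{KY87}. They include convergence and a central limit theorem for random, possibly state-dependent weights under a contraction condition \cite{MBF}, and a law of the iterated logarithm \cite{TK}. Other works change the algorithm so as to reach the straight average. Push-sum \cite{KDG,NO} does so using out-degrees. The push-pull TD method of \cite{YZL} attains the rate $1/t$ on a fixed directed graph, with a projection in the Markovian case. The optimization method of \cite{LSY} handles time-varying row stochastic weights by exchanging an extra vector with one entry per agent.

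The closest work, and to our knowledge the best finite-time result for the present problem, is that of Lin, Gupta and Liu \cite[Theorem~3]{LGL}. They assume uniformly strongly connected graphs, positive weights bounded away from zero, and an absolute probability sequence $\pi_t$ with a limit $\pi_\infty$. For the step-size $\alpha_0/(t+1)$, their bound on the mean-square error is
\begin{equation}\label{eq:old}
O\Big(\frac{\log^2t}{t}+\frac1t\sum_{k=1}^t\eta_k\Big),\qquad \eta_k=\|\pi_k-\pi_\infty\|.
\end{equation}
For a fixed step-size $\alpha$, both the admissible range and the term of order $\alpha$ in their bound deteriorate with the connectivity. They leave three problems open: a necessary and sufficient condition for convergence, called ``Condition~A'' \cite[Appendix~B.2]{LGL}; a finite-time analysis of the update of Kushner and Yin \cite[Remark~1]{LGL}; and a fixed step-size analysis of their Push-SA algorithm \cite[Section~3]{LGL}.

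{\bf Technical Innovation and Contributions \;}
Our main result, Theorem~\ref{thm:main}, holds for arbitrary stochastic matrices. It bounds the error by a transient, a noise term of optimal order, and a term built from an averaged residual $r_t$. The network enters only through $r_t$. A reverse inequality shows that this term cannot be avoided on any instance. Under the hypotheses of \cite{LGL}, the theorem removes the factor $\log^2t$ from \eqref{eq:old}, and it improves the rate from $t^{-\mu}$ to $t^{-2\mu}$ when $\eta_t$ is of order $t^{-\mu}$ with $\mu\le1/2$. Theorem~\ref{thm:iff} identifies Condition~A as $r_t\to0$. Both theorems cover the update of Kushner and Yin. Theorem~\ref{thm:sample} compares the error with a sampled residual without any additive noise term, and allows adversarial weights. Theorem~\ref{thm:push} treats Push-SA.

The usual analysis separates the consensus error from the error of a weighted average, and so needs the network to mix faster than the agents drift apart. We instead write each agent's error as an average of single-agent recursions along a random walk that runs backward in time. Three known ideas are used. The duality between averaging and random walks is classical; see, e.g., \cite{AL}. The single-agent estimate uses the perturbed Lyapunov function method \cite{KYbook}. The comparison with $r_t$ is a finite-time network version of the equivalence between convergence of SA and convergence of a weighted average of its noise \cite{WCK,CWK}.

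{\bf Notation \;}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\1$ is the all-ones vector. ``Stochastic matrix'' means row stochastic matrix. For matrices $W_t$, let $W_{s,t}=W_{t-1}\cdots W_s$ and $W_{t,t}=I$. The $i$th row of $Y\in\R^{N\times d}$, regarded as a column vector, is $Y^i$. We put
\[
|Y|=\max_i\|Y^i\|,\qquad \|Y\|_*=\max_i(\E\|Y^i\|^2)^{1/2},\qquad \|Y\|_{**}=(\E|Y|^2)^{1/2}.
\]

\section{Distributed Linear Stochastic Approximation}\label{sec:SA}

There are $N$ agents. Agent $i$ holds $\theta_t^i\in\R^d$, the $i$th row of $\Theta_t$. The noise $\{X_t\}$ is adapted to a filtration $\{\F_t\}$, and $\Theta_0$ is $\F_0$-measurable and square integrable. Given weights $W_t=[w_t^{ij}]$ and deterministic step-sizes $\alpha_t$, we consider the two updates
\begin{align}
\theta_{t+1}^i&=\sum_jw_t^{ij}\theta_t^j+\alpha_t\Big(A^i(X_t)\sum_jw_t^{ij}\theta_t^j+b^i(X_t)\Big),\label{eq:one}\\
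\theta_{t+1}^i&=\sum_jw_t^{ij}\theta_t^j+\alpha_t\big(A^i(X_t)\theta_t^i+b^i(X_t)\big).\label{eq:two}
\end{align}
When $A^i(\cdot)$ does not depend on $i$, \eqref{eq:one} is the algorithm of \cite{LGL} and \eqref{eq:two} is the linear form of the algorithm of \cite{KY87}. The results of this section apply to both.

\begin{assumption}\label{as:W}
Each $W_t$ is a deterministic stochastic matrix. For \eqref{eq:two} only, there is $\beta>0$ with $w_t^{ii}\ge\beta$ for all $i$ and $t$. For \eqref{eq:one} nothing more is required, and we set $\beta=1$.
\end{assumption}

\begin{assumption}\label{as:mix}
There are positive constants with $\|A^i(x)\|\le\Am$ and $\|b^i(x)\|\le b_{\max}$ for all $i$ and $x$. There are matrices $A^i$, vectors $b^i$ and numbers $\phi_m\ge0$, with $\phi_0=2$ and $\tau=\sum_{m\ge0}\phi_m<\infty$, such that for all $i$, $t$ and $m$,
\[
\|\E[A^i(X_{t+m})-A^i\mid\F_t]\|\le\Am\phi_m,\qquad
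\|\E[b^i(X_{t+m})-b^i\mid\F_t]\|\le b_{\max}\phi_m .
\]
\end{assumption}

\begin{assumption}\label{as:P}
There is a symmetric positive definite $P$ with $(A^i)^\top P+PA^i\preceq-I$ for all $i$. Its extreme eigenvalues are $\gamma_{\min}$ and $\gm$.
\end{assumption}

\begin{assumption}\label{as:step}
The step-sizes satisfy $\alpha_t\ge\alpha_{t+1}>0$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

\begin{remark}
Assumptions~\ref{as:W}--\ref{as:P} follow from Assumptions~1--4 of \cite{LGL}. There, the conditional means of the Markovian coefficients are within $\delta$ of their limits after $C\log(1/\delta)$ steps, so one can take $\phi_m=e^{-m/C}/\min\{\Am,b_{\max}\}$ for $m\ge1$. The mixing parameter $\tau$ does not depend on the step-size. If all $A^i$ equal $A$, Assumption~\ref{as:P} says exactly that $A$ is Hurwitz.\hfill$\Box$
\end{remark}

Fix any candidate limit $\theta^*\in\R^d$. The root-mean-square error of the worst agent is
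\[
e_t=\max_i\big(\E\|\theta_t^i-\theta^*\|^2\big)^{1/2}.
\]
Let $G$ and $G(x)$ have rows $g^i=A^i\theta^*+b^i$ and $g^i(x)=A^i(x)\theta^*+b^i(x)$. These residuals have norm at most $\sigma=\Am\|\theta^*\|+b_{\max}$.

\begin{definition}
Let $\nu>0$ satisfy $\nu\alpha_t\le1$ for all $t$. The averaged residual is $r_t=|R_t|$, where
\begin{equation}\label{eq:R}
R_0=0,\qquad R_{t+1}=(1-\nu\alpha_t)W_tR_t+\nu\alpha_tG .
\end{equation}
Thus $R_t=\sum_{k=0}^{t-1}\omega_{k,t}W_{k+1,t}G$, with $\omega_{k,t}=\nu\alpha_k\prod_{l=k+1}^{t-1}(1-\nu\alpha_l)$. We write $\omega_t=\max_{k<t}\omega_{k,t}$.
\end{definition}

The weights $\omega_{k,t}$ sum to at most one, so $r_t\le\sigma$. If $\alpha_t=\alpha_0/(t+1)$ and $\nu=1/\alpha_0$, all of them equal $1/t$, and
\[
r_t=\Big|\frac1t\sum_{k=1}^tW_{k,t}G\Big| .
\]
We first state the exact condition for convergence.

\begin{theorem}\label{thm:iff}
Under Assumptions~\ref{as:W}--\ref{as:step}, for any $\theta^*$ and any $\nu\in(0,1/\alpha_0]$, the following are equivalent:
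\begin{enumerate}
\item[(a)] $r_t\to0$;
\item[(b)] all $\theta_t^i$ converge to $\theta^*$ in mean square;
\item[(c)] all $\theta_t^i$ converge to $\theta^*$ with probability one.
\end{enumerate}
If (a) holds for no $\theta^*$, then the probability that the agents converge to a common limit is zero.
\end{theorem}

To relate (a) to \cite{LGL}, recall two notions. The graph of $W_t$ has an arc from $j$ to $i$ when $w_t^{ij}>0$. A graph sequence is \emph{uniformly strongly connected with length $L$} if any $L$ consecutive graphs have a strongly connected union. An \emph{absolute probability sequence} is a sequence of stochastic vectors with $\pi_t^\top=\pi_{t+1}^\top W_t$; one always exists \cite{Bl}.

\begin{corollary}\label{cor:pi}
Let Assumptions~\ref{as:W}--\ref{as:P} hold. Suppose that the graphs have all self-arcs and are uniformly strongly connected with length $L$, and that all positive weights are at least $w_{\min}>0$. Then $\{\pi_t\}$ is unique, and with $\kappa=2NLw_{\min}^{-NL}$,
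\begin{equation}\label{eq:pi}
\Big|\,r_t-\Big\|\sum_{k=0}^{t-1}\omega_{k,t}G^\top\pi_{k+1}\Big\|\,\Big|\le\kappa\sigma\omega_t .
\end{equation}
If also $A^i=A$ for all $i$ and $\alpha_t=\alpha_0/(t+1)$, the agents converge to a common limit if and only if $\frac1t\sum_{k=1}^t\sum_j\pi_k^jb^j$ has a limit $b$. The common limit is then $-A^{-1}b$. Convergence holds for every choice of the $b^j$ if and only if $\frac1t\sum_{k=1}^t\pi_k$ converges.
\end{corollary}

The next theorem is our main result. Put
\[
\lambda=\frac{0.475}{\gm},\qquad K=\sqrt{\frac{2\gm}{\gamma_{\min}}},\qquad
\alpha_*=\frac1{320\,\tau\gm\Am^2},\qquad C_1=K\sigma\sqrt{\frac{\gm\tau}{\beta}} .
\]
A subscript $\infty$ on $e$ or $r$ denotes the upper limit as $t\to\infty$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:W}--\ref{as:P} hold, and let $\theta^*\in\R^d$ be arbitrary.

{\rm\bf 1) Fixed step-size:} Take $\alpha_t=\alpha\in(0,\beta\alpha_*]$ and $\nu=\Am$. For every $t\ge0$,
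\begin{align}
e_t&\le K(1-\lambda\alpha)^te_0+5C_1\sqrt\alpha+\frac{r_t}{\Am}+2K\alpha\sum_{k=0}^{t-1}(1-\lambda\alpha)^{t-1-k}r_k,\label{eq:fu}\\
r_t&\le\Am\big(e_t+(1-\alpha\Am)^te_0\big)+\sum_{k=0}^{t-1}\omega_{k,t}(2\Am e_k+\sigma\phi_k).\label{eq:fl}
\end{align}
In particular,
\begin{equation}\label{eq:flim}
\frac{r_\infty}{3\Am}\le e_\infty\le5C_1\sqrt\alpha+6K\gm r_\infty .
\end{equation}

{\rm\bf 2) Time-varying step-size:} Take $\alpha_t=\alpha_0/(t+1)$ with $\alpha_0\ge\gm/0.9$, and $\nu=1/\alpha_0$. Let $q=\lambda\alpha_0>1/2$, $T=\lceil\alpha_0/(\beta\alpha_*)\rceil$ and $C_2=2K\alpha_0(1+\alpha_0\Am)$. For every $t\ge T$,
\begin{align}
e_t&\le K\Big(\frac{T+1}{t+1}\Big)^q(e_T+\alpha_0r_T)+19C_1\sqrt{\frac{\alpha_0}t}+\alpha_0r_t+\frac{C_2}{t^q}\sum_{k=T}^{t-1}(k+1)^{q-1}r_k,\label{eq:vu}\\
r_t&\le\frac{e_t}{\alpha_0}+\Big(\Am+\frac1{\alpha_0}\Big)\frac1t\sum_{k=0}^{t-1}e_k+\frac{\sigma\tau}t .\label{eq:vl}
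\end{align}
In particular, for each $\mu\in(0,1/2]$, $e_t^2=O(t^{-2\mu})$ if and only if $r_t=O(t^{-\mu})$.
\end{theorem}

For update \eqref{eq:one}, none of $\lambda,K,\alpha_*,C_1,C_2,T$ involves $N$ or $\{W_t\}$. The inequality $e_{t+1}\le(1+\alpha_t\Am)e_t+\alpha_t\sigma$ bounds $e_T$ independently of the network as well. Appendix~\ref{sec:disc} shows that the noise terms have the optimal order in $\tau$ and in the step-size.

\begin{remark}
Assume the hypotheses of \cite[Theorem~3]{LGL}, and let $\theta^*$ be the limit found there, so that $G^\top\pi_\infty=0$ and $\|G^\top\pi_k\|\le\sqrt N\sigma\eta_k$.

For a fixed step-size, \eqref{eq:pi} gives $r_\infty\le\kappa\sigma\Am\alpha$, and hence
\[
e_\infty^2\le50C_1^2\alpha+72(K\gm\Am\kappa\sigma)^2\alpha^2\qquad(\alpha\le\alpha_*).
\]
The network thus appears only at second order. The bound in \cite{LGL} requires $\alpha=O(w_{\min}^{2L}/(NL\Am))$. It contains a network-dependent term of order $\alpha$ and a noise term of order $\alpha\log(1/\alpha)$.

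For the time-varying step-size, $r_t\le\sigma(\kappa/t+\sqrt N\bar\eta_t)$, where $\bar\eta_t=\frac1t\sum_{k=1}^t\eta_k$. Since $\bar\eta_k^2\le2t\bar\eta_t/k$ for $k\le t$ and $q>1/2$, \eqref{eq:vu} always gives $e_t^2=O(1/t+\bar\eta_t)$, which implies \eqref{eq:old}. If $\eta_t=O(t^{-\mu})$ with $\mu\le1/2$, it gives $e_t^2=O(t^{-2\mu})$.\hfill$\Box$
\end{remark}

The additive gap in \eqref{eq:flim} disappears when the noise is included in the residual. Let $\tilde R_t$ be defined by \eqref{eq:R} with $G(X_t)$ in place of $G$, and put $\tilde r_t=\|\tilde R_t\|_*$.

\begin{theorem}\label{thm:sample}
(a) Under the hypotheses of Theorem~\ref{thm:main}, inequalities \eqref{eq:fu}--\eqref{eq:vl} remain true when $r$ is replaced by $\tilde r$ and the terms containing $C_1$ or $\sigma$ are deleted. In particular, for a fixed step-size,
\[
\frac{\tilde r_\infty}{3\Am}\le e_\infty\le6K\gm\tilde r_\infty .
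\]
Moreover, $|\tilde r_t-r_t|\le2\sigma\sqrt{\tau\omega_t}$.

(b) Suppose that the function $A^i(\cdot)$ does not depend on $i$, and allow each $W_t$ in Assumption~\ref{as:W} to be random and $\F_t$-measurable. Then these versions of \eqref{eq:fu}--\eqref{eq:vl} hold with $e_t=\|\Theta_t-\1\theta^{*\top}\|_{**}$, $\tilde r_t=\|\tilde R_t\|_{**}$, and $\sqrt dK$ in place of $K$.
\end{theorem}

Since $\tilde r_t\le\sigma$, part (b) shows that no rule for choosing the weights from the current and past states can make the mean-square error unbounded.

{\bf Technical Challenge and Proof Sketch \;}
Without connectivity the agents need not approach each other, so there is no single average to analyze. We fix an agent and a time, and run a random walk backward from there with transition matrices $W_k$. The agent's error is the mean, over the walk, of a single-agent recursion that uses the data of the visited agents. The walk is independent of the noise, so Jensen's inequality transfers any single-agent bound that is uniform over paths (Lemma~\ref{lem:net}). For \eqref{eq:two}, the walk takes an SA step of size $\alpha_k/\beta$ with probability $\beta$, and otherwise only moves. The single-agent bound must therefore allow arbitrarily varying coefficients and step-sizes (Lemma~\ref{lem:path}). Finally, the difference between the error and $R_t/\nu$ satisfies a recursion that can be read as driven either by $R_t$ or by the error. The two readings give the two directions of the theorem (Lemma~\ref{lem:comp}).

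\section{Push-SA}\label{sec:push}

Let $N\ge2$, and let the graphs be deterministic, with all self-arcs. Put $\hat w_t^{ij}=1/d_t^j$ if $j$ sends to $i$ at time $t$, where $d_t^j$ is the out-degree of $j$, and $\hat w_t^{ij}=0$ otherwise. The Push-SA algorithm of \cite{LGL} starts from $y_0^i=1$ and $\tilde\theta_0^i=\theta_0^i$, and iterates
\begin{equation}\label{eq:push}
y_{t+1}^i=\sum_j\hat w_t^{ij}y_t^j,\quad
\tilde\theta_{t+1}^i=\sum_j\hat w_t^{ij}\big[\tilde\theta_t^j+\alpha_t\big(A^j(X_t)\theta_t^j+b^j(X_t)\big)\big],\quad
\theta_{t+1}^i=\frac{\tilde\theta_{t+1}^i}{y_{t+1}^i}.
\end{equation}
Here $\theta^*$ is the solution of $\sum_i(A^i\theta+b^i)=0$, which exists and is unique by Assumption~\ref{as:P}. We take $\beta=1$ in $C_1$.

\begin{theorem}\label{thm:push}
Let Assumptions~\ref{as:mix} and \ref{as:P} hold, and let the graphs be uniformly strongly connected with length $L$. Then $y_{\min}=\inf_{i,t}y_t^i\ge N^{-NL}$. Put $\rho=(1-N^{-NL})^{1/(NL)}$.

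{\rm\bf 1) Fixed step-size:} If $\alpha_t=\alpha\in(0,y_{\min}\alpha_*]$, then for every $t\ge0$,
\[
e_t\le\big(K(1-\lambda\alpha)^t+4\rho^t\big)e_0+5C_1\sqrt\alpha+C_4\alpha .
\]

{\rm\bf 2) Time-varying step-size:} If $\alpha_t=\alpha_0/(t+1)$ with $\alpha_0\ge\gm/0.9$, and $q=\lambda\alpha_0$, then for every $t\ge T=\lceil\alpha_0/(y_{\min}\alpha_*)\rceil$,
\[
e_t\le K\Big(\frac{T+1}{t+1}\Big)^qe_T+19C_1\sqrt{\frac{\alpha_0}t}+C_5\Big(\alpha_t+\frac{2K\Am\alpha_0^2\log t}{t^{\min\{q,1\}}}\Big).
\]
The deterministic constants $C_4$ and $C_5$ are listed in Appendix~\ref{sec:const}, and $C_4$ does not depend on $\alpha$.
\end{theorem}

In the second case $\limsup_t te_t^2\le361C_1^2\alpha_0$, whatever the graphs are. The bound in \cite[Theorem~5]{LGL} contains a term of order $(\log^2t)/t$, and its constants involve the supremum of the random trajectory.

{\bf Proof Sketch and Technical Challenge \;}
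As observed in \cite{LGL}, the ratios $\theta_t^i$ obey a row stochastic recursion with local step-sizes $\alpha_t/y_t^j$. With a fixed step-size the trajectory need not be bounded almost surely. The backward walk gives a uniform mean-square bound instead. This makes the disagreement $O(\alpha_t)$ in root mean square, and the average of the $\tilde\theta_t^i$ is then a perturbed single-agent recursion.

\section{Concluding Remarks}

Convergence of consensus-based linear SA, and every polynomial mean-square rate up to $1/t$, are decided by an explicit average of the residuals. Some limitations remain. The two sides of \eqref{eq:flim} differ by a conditioning factor of order $K\gm\Am$. Agents with different mean matrices must share a Lyapunov matrix. The step-size range for Push-SA still depends on the network through $y_{\min}$. Nonlinear updates are a natural next problem.

\appendix

\section{List of Constants}\label{sec:const}

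The constants of Theorem~\ref{thm:main} were given in Section~\ref{sec:SA}. Those of Theorem~\ref{thm:push} are as follows, with $T=0$ in the fixed step-size case:
\begin{align*}
S&=\sigma+K\Am\Big(e_T+\frac\sigma\lambda\Big),&
C_3&=\frac{4S}{y_{\min}(1-\rho)^2},\\
C_4&=C_3\Big(1+\frac{K\Am}\lambda\Big)+\frac{4K\Am e_0}{1-\rho},&
C_5&=C_3+\frac{4e_T}{\alpha_T(1-\rho)} .
\end{align*}
They are finite, because \eqref{eq:ratio} below gives $e_{t+1}\le e_t+\alpha_t(\Am e_t+\sigma)/y_{\min}$.

Letting $m\to\infty$ in Assumption~\ref{as:mix} shows that $\|A^i\|\le\Am$ and $\|b^i\|\le b_{\max}$. Testing Assumption~\ref{as:P} on a unit eigenvector of $P$ for $\gamma_{\min}$ then gives
\begin{equation}\label{eq:gA}
\gm\ge\gamma_{\min}\ge\frac1{2\Am}.
\end{equation}
Hence $\alpha_*\tau\Am\le1/160$ and $2\lambda\alpha_*\le1/160$.

\section{Discussion on Sharpness and on the Convergence Condition}\label{sec:disc}

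\subsection{Sharpness}

In these examples $d=1$, $A^i(x)=-1$, $P=1/2$, $\theta^*=0$ and $\Theta_0=0$. Unless stated otherwise, we use \eqref{eq:one} with $\alpha_t=1/(t+1)$, so that $\Theta_t=\tilde R_t$.

\emph{The noise term.} Let $b^i(x)=x$, and let $X_t$ be the stationary chain on $\{-1,1\}$ with $\E[X_{t+1}\mid X_t]=pX_t$, where $0\le p<1$. Then $\tau=2+p/(1-p)$, $C_1^2=\tau$ and $r_t=0$. On any network every agent holds the sample mean, so $te_t^2\to(1+p)/(1-p)=2\tau-3\ge\tau/2$. With a fixed step-size,
\[
e_\infty^2=\frac{\alpha}{2-\alpha}\cdot\frac{1+p(1-\alpha)}{1-p(1-\alpha)}\sim\frac{(2\tau-3)\alpha}2\qquad(\alpha\to0).
\]

\emph{The network term.} Let $N=2$, $b^1(x)=1$, $b^2(x)=-1$, and $W_t=\1p_t^\top$ with $p_t=\frac14(2+u_t,2-u_t)^\top$ and $|u_t|\le1$. Then $\pi_t=p_t$, and each agent holds $\frac1{2t}\sum_{k=1}^tu_k+O(1/t)$. For $u_t=(t+1)^{-\mu}$ with $0<\mu\le1/2$, the mean-square error has exact order $t^{-2\mu}$, while \eqref{eq:old} has order $t^{-\mu}$. For $u_t=(-1)^{\lfloor\log_2(t+1)\rfloor}$ the agents do not converge.

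\emph{State-dependent weights.} In the last example, let instead $X_t$ be independent fair signs, $b^1(x)=x$, $b^2(x)=-x$, $u_0=0$ and $u_t=X_{t-1}$. This rule gives weight $3/4$ to the agent with the larger state. Both local equilibria are zero, yet $p_{k+1}^\top G(X_k)=1/2$, so both agents converge to $1/2$. Thus $\tilde r_t$ cannot be replaced by $r_t$ in Theorem~\ref{thm:sample}(b).

\emph{The factor $\beta$.} For \eqref{eq:two} with $N=2$ and a fixed $W$ whose diagonal entries equal $\beta$, the iteration matrix $W-\alpha I$ has the eigenvalue $2\beta-1-\alpha$. It is unstable for $\alpha>2\beta$, so the step-size range must scale with $\beta$.

\subsection{Applications}

\emph{Periodic weights.} In the setting of Corollary~\ref{cor:pi}, let $W_t$ have period $n$. By uniqueness, so does $\pi_t$. Let $\bar\pi$ be its mean over a period, and choose $\theta^*$ with $G^\top\bar\pi=0$. This is possible because $\sum_j\bar\pi^jA^j$ is invertible by Assumption~\ref{as:P}. The sum of $G^\top\pi_k$ over any interval then has norm at most $n\sigma$. In both cases of Theorem~\ref{thm:main}, $\omega_{k,t}$ is nondecreasing in $k$, so summation by parts and \eqref{eq:pi} give $r_t\le(\kappa+n)\sigma\omega_t$. Hence $e_\infty^2=O(\alpha)$ in the first case and $e_t^2=O(1/t)$ in the second. In particular, the non-convergence for periodic weights that \cite[Remark~3]{LGL} reports from simulations cannot occur with the step-size $\alpha_0/(t+1)$.

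\emph{Random link failures.} Let the $W_t$ in \eqref{eq:one} be i.i.d.\ and independent of $\{\F_t\}$. Assume only that $\bar W=\E W_t$ is irreducible, with stationary vector $\bar\pi$, and choose $\theta^*$ with $G^\top\bar\pi=0$. Then $G=(I-\bar W)Q$ for some $Q$. Let $J_t=i$, and draw $J_k$ from row $J_{k+1}$ of $W_k$ for $k=t-1,\ldots,0$. For the time-varying step-size, $tR_t^i$ is the conditional mean, given the weights, of
\[
\sum_{k=1}^tg^{J_k}=Q^{J_t}-Q^{J_0}+\sum_{k=1}^t\big(Q^{J_{k-1}}-(\bar WQ)^{J_k}\big).
\]
Unconditionally, $J_t,\ldots,J_0$ is a Markov chain with transition matrix $\bar W$. The terms of the last sum are therefore bounded and orthogonal, and $\E r_t^2=O(1/t)$. Applying \eqref{eq:vu} conditionally on the weights, and then Minkowski's inequality, gives mean-square error $O(1/t)$.

\section{Distributed TD Learning}

Let $s_t$ be a finite irreducible aperiodic Markov chain, $f(s)\in\R^d$ feature vectors that span $\R^d$, $\gamma\in(0,1)$ a discount factor, and $c^i(s,s')$ the reward of agent $i$. Distributed TD(0) corresponds to $X_t=(s_t,s_{t+1})$ and
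\[
A^i(s,s')=f(s)(\gamma f(s')-f(s))^\top,\qquad b^i(s,s')=c^i(s,s')f(s).
\]
Geometric mixing gives Assumption~\ref{as:mix}. The stationary mean $A$ has $A+A^\top$ negative definite \cite{TV}, so Assumption~\ref{as:P} holds with $P$ a multiple of $I$. All four theorems apply, with $K=\sqrt2$ and without projection.

\section{Analysis and Proofs}

\subsection{Notation}

Define $(\cA_tY)^i=A^i(X_t)(W_tY)^i$ for \eqref{eq:one}, and $(\cA_tY)^i=A^i(X_t)Y^i$ for \eqref{eq:two}. The error $\Delta_t=\Theta_t-\1\theta^{*\top}$ satisfies
\begin{equation}\label{eq:err}
\Delta_{t+1}=(W_t+\alpha_t\cA_t)\Delta_t+\alpha_tG(X_t).
\end{equation}
In each of $|\cdot|$, $\|\cdot\|_*$ and $\|\cdot\|_{**}$, the operators $W_t$ and $\cA_t$ have norm at most $1$ and $\Am$, respectively. For $|\cdot|$ and $\|\cdot\|_{**}$ this remains true when $W_t$ is random. We write
\[
\psi_{s,t}=\prod_{k=s}^{t-1}(1-\lambda\alpha_k),\qquad
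v_{s,t}=\sum_{k=s}^{t-1}\alpha_k^2\prod_{l=k+1}^{t-1}(1-2\lambda\alpha_l).
\]
These are used only when $\alpha_k\le\alpha_*$ for $k\ge s$. By telescoping, $\sum_{k=s}^{t-1}\alpha_k\psi_{k+1,t}\le1/\lambda$ and $\sum_{t\ge s}\alpha_t\psi_{s,t}\le1/\lambda$.

An adapted vector sequence $\xi_k$ is a \emph{noise of level $\sigma_0$} if $\|\E[\xi_{k+m}\mid\F_k]\|\le\sigma_0\phi_m$ for all $k,m\ge0$. In particular $\|\xi_k\|\le2\sigma_0$. Each row of $G(X_k)-G$ is a noise of level $\sigma$.

\subsection{Distributed Stochastic Approximation}

We begin with the estimate along one path.

\begin{lemma}\label{lem:path}
Let Assumptions~\ref{as:mix} and \ref{as:P} hold. Let $M_k=\sum_jp_k^jA^j(X_k)$ for deterministic stochastic vectors $p_k$, and let $\xi_k$ be a noise of level $\sigma_0$. Let $0\le a_k\le\bar a_k\le\alpha_*$ be deterministic, with $\bar a_k$ nonincreasing. Suppose that $z_s$ is $\F_s$-measurable and square integrable, and that $z_{k+1}=z_k+a_k(M_kz_k+\xi_k)$ for $k\ge s$. Then for $t\ge s$:
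\begin{enumerate}
\item[(i)] if $\sigma_0=0$, then $\E[\|z_t\|^2\mid\F_s]\le K^2\|z_s\|^2\prod_{k=s}^{t-1}(1-2\lambda a_k)$;
\item[(ii)] if $z_s=0$, then $\E\|z_t\|^2\le17K^2\tau\sigma_0^2\sum_{k=s}^{t-1}a_k\bar a_k\prod_{l=k+1}^{t-1}(1-2\lambda a_l)$.
\end{enumerate}
\end{lemma}

{\bf Proof of Lemma~\ref{lem:path}:}
Fix $t$ and put $\bar M_k=\sum_jp_k^jA^j$, so that $2z^\top P\bar M_kz\le-\|z\|^2$ for all $z$. For $s\le k\le t$ define
\[
U_k=\sum_{m=k}^{t-1}a_m\E[M_m-\bar M_m\mid\F_k],\qquad h_k=\sum_{m=k}^{t-1}a_m\E[\xi_m\mid\F_k],
\]
\[
H_k=z_k^\top Pz_k,\qquad V_k=H_k+2z_k^\top P(U_kz_k+h_k).
\]
Then $V_t=H_t$, $\|U_k\|\le\bar a_k\tau\Am$ and $\|h_k\|\le\bar a_k\tau\sigma_0$. By \eqref{eq:gA}, $\|z_k\|^2\le2\Am H_k$ and $80\bar a_k\tau\le1/(4\gm\Am^2)\le\gm$. Therefore
\[
|2z_k^\top PU_kz_k|\le4\gm\tau\Am^2\bar a_kH_k\le\frac{H_k}{80},\qquad
|2z_k^\top Ph_k|\le\frac{H_k}{80}+80\gm(\bar a_k\tau\sigma_0)^2,
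\]
and so
\begin{equation}\label{eq:VH}
V_k\le\tfrac{41}{40}H_k+\gm^2\tau\sigma_0^2\bar a_k .
\end{equation}

Now fix $k<t$ and drop the index $k$ from $z_k$, $a_k$ and $\bar a_k$. The increment $\delta=z_{k+1}-z$ is $\F_k$-measurable, and $\|\delta\|\le a\ell$ with $\ell=\Am\|z\|+2\sigma_0$. Put
\[
U'=\E[U_{k+1}\mid\F_k]=U_k-a(M_k-\bar M_k),\qquad h'=\E[h_{k+1}\mid\F_k]=h_k-a\xi_k .
\]
Since $\phi_0=2$, we have $\|U'\|\le\bar a(\tau-2)\Am\le1/2$ and $\|h'\|\le\bar a(\tau-2)\sigma_0$. Using the identity $\delta+U'z+h'=a\bar M_kz+U_kz+h_k$, we obtain
\[
\E[V_{k+1}\mid\F_k]=V_k+2az^\top P\bar M_kz+\delta^\top P(I+2U')\delta+2\delta^\top P(U'z+h')+2z^\top PU'\delta .
\]
The last three terms are at most $\gm a\bar a\ell^2$ times $2$, $2(\tau-2)$ and $2(\tau-2)$, respectively. Their sum is therefore at most
\[
4\gm\tau a\bar a\ell^2\le8\gm\tau a\bar a\big(\Am^2\|z\|^2+4\sigma_0^2\big)\le\frac a{40}\|z\|^2+32\gm\tau\sigma_0^2a\bar a .
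\]
Moreover, $\frac{39}{40}\|z\|^2\ge\frac{39}{40}H_k/\gm\ge2\lambda\cdot\frac{41}{40}H_k$, because $39/41>0.95$. Together with \eqref{eq:VH}, this gives
\[
\E[V_{k+1}\mid\F_k]\le(1-2\lambda a_k)V_k+33\gm\tau\sigma_0^2a_k\bar a_k .
\]
Iterate from $s$ to $t$ and use $V_t\ge\gamma_{\min}\|z_t\|^2$. In case (i), $V_s\le\frac{41}{40}\gm\|z_s\|^2$ by \eqref{eq:VH}. In case (ii), $V_s=0$. Both claims follow.\done

The next lemma transfers this estimate to the network.

\begin{lemma}\label{lem:net}
Let Assumptions~\ref{as:W}--\ref{as:P} hold, and let $\alpha_k\le\beta\alpha_*$ be nonincreasing for $k\ge s$. Suppose that
\[
Y_{k+1}=(W_k+\alpha_k\cA_k)Y_k+\alpha_kD_k+\alpha_k\Xi_k,\qquad k\ge s,
\]
where $Y_s$ is $\F_s$-measurable, $D_k$ is $\F_k$-measurable, and each row of $\Xi_k$ is a noise of level $\sigma_0$. Then
\[
\|Y_t\|_*\le K\psi_{s,t}\|Y_s\|_*+K\sum_{k=s}^{t-1}\alpha_k\psi_{k+1,t}\|D_k\|_*+K\sigma_0\sqrt{17\tau v_{s,t}/\beta}.
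\]
In the setting of Theorem~\ref{thm:sample}(b), and with $\sigma_0=0$, the same bound holds for $\|\cdot\|_{**}$ with $\sqrt dK$ in place of $K$.
\end{lemma}

{\bf Proof of Lemma~\ref{lem:net}:}
By linearity, the contributions of $Y_s$, of each $D_k$, and of $\Xi$ can be bounded separately. The contribution of $D_k$ is that of the initial value $\alpha_kD_k$ at time $k+1$. We may thus assume that all $D_k$ vanish.

Fix $i$ and $t$. On a separate probability space, with expectation $\E_J$, set $J_t=i$. For $k=t-1,\ldots,s$, given the earlier draws and $J_{k+1}=l$, draw $(J_k,a_k)$ as follows.
\begin{itemize}
\item For \eqref{eq:one}, take $(j,\alpha_k)$ with probability $w_k^{lj}$.
\item For \eqref{eq:two}, take $(l,\alpha_k/\beta)$ with probability $\beta$, take $(l,0)$ with probability $w_k^{ll}-\beta$, and take $(j,0)$ with probability $w_k^{lj}$ for $j\ne l$.
\end{itemize}
The conditional law of $a_k$ does not depend on the earlier draws. Hence the $a_k$ are independent, with $\E_Ja_k=\alpha_k$ and $a_k\le\bar a_k:=\alpha_k/\beta\le\alpha_*$. In both cases,
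\begin{equation}\label{eq:mixture}
Y_{k+1}^l=\E_J\big[Y_k^{J_k}+a_k\big(A^l(X_k)Y_k^{J_k}+\Xi_k^l\big)\,\big|\,J_{k+1}=l\big].
\end{equation}
Define
\[
z_s=Y_s^{J_s},\qquad z_{k+1}=z_k+a_k\big(A^{J_{k+1}}(X_k)z_k+\Xi_k^{J_{k+1}}\big).
\]
We claim that the $\E_J$-conditional mean of $z_k$, given the draws with index at least $k$, is $Y_k^{J_k}$. This is clear for $k=s$. If it holds for $k$, condition $z_{k+1}$ first on those same draws. This replaces $z_k$ by $Y_k^{J_k}$, since the recursion is affine. Then \eqref{eq:mixture} gives the claim for $k+1$. Thus $Y_t^i=\E_Jz_t$, and by Jensen's inequality,
\[
\E\|Y_t^i\|^2\le\E_J\E\|z_t\|^2 .
\]
Lemma~\ref{lem:path} applies to $z_k$ for each fixed outcome of the draws. If $\Xi=0$, part (i) and independence of the $a_k$ give
\[
\E\|Y_t^i\|^2\le K^2\|Y_s\|_*^2\prod_{k=s}^{t-1}(1-2\lambda\alpha_k)\le K^2\psi_{s,t}^2\|Y_s\|_*^2 .
\]
If $Y_s=0$, part (ii) gives $\E\|Y_t^i\|^2\le17K^2\tau\sigma_0^2v_{s,t}/\beta$ in the same way. This proves the first assertion.

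For the second, make the same construction for each realization of the weights. Write $A(\cdot)$ for the common function $A^i(\cdot)$. Then $z_t=\Gamma z_s$, where
\[
\Gamma=(I+a_{t-1}A(X_{t-1}))\cdots(I+a_sA(X_s)).
\]
The joint law of the $a_k$ depends neither on $i$ nor on the weights. Hence $|Y_t|^2\le|Y_s|^2\,\E_J\|\Gamma\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Lemma~\ref{lem:path}(i), applied to the $d$ coordinate vectors, yields $\E[\E_J\|\Gamma\|_F^2\mid\F_s]\le dK^2\psi_{s,t}^2$. Since $|Y_s|$ is $\F_s$-measurable, the assertion follows.\done

\begin{lemma}\label{lem:comp}
Let Assumptions~\ref{as:W}--\ref{as:P} hold. Let $\alpha_k$ be nonincreasing, with $\nu\alpha_0\le1$ and $\alpha_s\le\beta\alpha_*$. Then for $t\ge s$,
\begin{align}
e_t&\le\frac{r_t}\nu+K\psi_{s,t}\Big(e_s+\frac{r_s}\nu\Big)+K\Big(1+\frac{\Am}\nu\Big)\sum_{k=s}^{t-1}\alpha_k\psi_{k+1,t}r_k+K\sigma\sqrt{\frac{17\tau v_{s,t}}\beta},\label{eq:U}\\
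r_t&\le\nu e_t+\nu e_0\prod_{k=0}^{t-1}(1-\nu\alpha_k)+\sum_{k=0}^{t-1}\omega_{k,t}\big((\nu+\Am)e_k+\sigma\phi_k\big).\label{eq:L}
\end{align}
\end{lemma}

{\bf Proof of Lemma~\ref{lem:comp}:}
Let $Z_k=\Delta_k-R_k/\nu$ and $\Xi_k=G(X_k)-G$. By \eqref{eq:R} and \eqref{eq:err}, $Z_{k+1}$ can be written in two ways:
\begin{align}
Z_{k+1}&=(W_k+\alpha_k\cA_k)Z_k+\alpha_k(W_k+\cA_k/\nu)R_k+\alpha_k\Xi_k,\label{eq:Z1}\\
Z_{k+1}&=(1-\nu\alpha_k)W_kZ_k+\alpha_k(\nu W_k+\cA_k)\Delta_k+\alpha_k\Xi_k.\label{eq:Z2}
\end{align}
Apply Lemma~\ref{lem:net} to \eqref{eq:Z1}, with $\|D_k\|_*\le(1+\Am/\nu)r_k$ and $\|Z_s\|_*\le e_s+r_s/\nu$. Since $e_t\le\|Z_t\|_*+r_t/\nu$, this gives \eqref{eq:U}. Taking expectations in \eqref{eq:Z2} gives
\[
|\E Z_{k+1}|\le(1-\nu\alpha_k)|\E Z_k|+\alpha_k\big((\nu+\Am)e_k+\sigma\phi_k\big).
\]
Iterating, and using $|\E Z_0|\le e_0$ and $r_t\le\nu(e_t+|\E Z_t|)$, gives \eqref{eq:L}.\done

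\subsubsection{Fixed Step-size}

{\bf Proof of Case 1) in Theorem~\ref{thm:main}:}
Use Lemma~\ref{lem:comp} with $s=0$ and $\nu=\Am$; note that $\alpha\Am<1$. Here $v_{0,t}\le\alpha/(2\lambda)=\gm\alpha/0.95$, so
\begin{equation}\label{eq:vf}
K\sigma\sqrt{17\tau v_{0,t}/\beta}\le5C_1\sqrt\alpha .
\end{equation}
This proves \eqref{eq:fu} and \eqref{eq:fl}. As $r_t\le\sigma$, the sequence $e_t$ is bounded. Take upper limits, using $\phi_k\to0$ and $1/\Am+2K/\lambda\le6K\gm$. The latter follows from \eqref{eq:gA} and $K\ge\sqrt2$. The result is \eqref{eq:flim}.\done

\subsubsection{Time-varying Step-size}

{\bf Proof of Case 2) in Theorem~\ref{thm:main}:}
Use Lemma~\ref{lem:comp} with $s=T$ and $\nu=1/\alpha_0$. Since $\nu\alpha_0=1$ and $\omega_{k,t}=1/t$, \eqref{eq:L} gives \eqref{eq:vl}. For $T\le k\le t$,
\[
\psi_{k,t}\le\exp\Big(-q\sum_{l=k}^{t-1}\frac1{l+1}\Big)\le\Big(\frac{k+1}{t+1}\Big)^q .
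\]
Also $(1+\frac1{k+1})^q\le e^{\lambda\alpha_k}\le2$, and hence
\begin{equation}\label{eq:psi}
\psi_{k+1,t}\le2\Big(\frac{k+1}t\Big)^q,\qquad T\le k<t.
\end{equation}
Next, $v_{T,t}\le\alpha_0^2/((2q-1)t)$. This holds at $t=T$, and the induction step follows from
\[
\Big(1-\frac{2q}{t+1}\Big)\frac1t+\frac{2q-1}{(t+1)^2}\le\frac{(t+1-2q)+(2q-1)}{t(t+1)}=\frac1{t+1}.
\]
Because $1\le0.9\alpha_0/\gm$, we have $2q-1\ge0.05\alpha_0/\gm$. Thus $v_{T,t}\le20\gm\alpha_0/t$, and
\begin{equation}\label{eq:vv}
K\sigma\sqrt{17\tau v_{T,t}/\beta}\le19C_1\sqrt{\alpha_0/t}.
\end{equation}
Substitution in \eqref{eq:U} gives \eqref{eq:vu}. Finally let $0<\mu\le1/2$. If $r_t=O(t^{-\mu})$, then \eqref{eq:vu} gives $e_t=O(t^{-\mu})$, since $\mu<q$. The converse follows from \eqref{eq:vl}, since $\mu<1$.\done

\subsubsection{Sampled Residuals}

{\bf Proof of Theorem~\ref{thm:sample}:}
For $Z_k=\Delta_k-\tilde R_k/\nu$, identities \eqref{eq:Z1} and \eqref{eq:Z2} hold with $\tilde R_k$ in place of $R_k$ and with $\Xi_k=0$. Apply Lemma~\ref{lem:net} to the first and the triangle inequality to the second. Use the norm $\|\cdot\|_*$ in (a) and $\|\cdot\|_{**}$ in (b). This gives \eqref{eq:U} and \eqref{eq:L} for $\tilde r$, without the terms containing $\sigma$, and with $\sqrt dK$ for $K$ in (b). The two preceding proofs then apply unchanged.

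For the last claim in (a), write $\tilde R_t^i-R_t^i=\sum_k\omega_{k,t}\xi_k$, where $\xi_k=(W_{k+1,t}(G(X_k)-G))^i$. Conditioning at the earlier time gives $|\E\xi_k^\top\xi_l|\le2\sigma^2\phi_{|k-l|}$. Since $2\omega_{k,t}\omega_{l,t}\le\omega_{k,t}^2+\omega_{l,t}^2$, it follows that $\E\|\tilde R_t^i-R_t^i\|^2\le4\sigma^2\tau\sum_k\omega_{k,t}^2\le4\sigma^2\tau\omega_t$.\done

\subsubsection{Asymptotic Performance}

{\bf Proof of Theorem~\ref{thm:iff}:}
Choose $s$ with $\alpha_s\le\beta\alpha_*$. Since $\sum_t\alpha_t=\infty$, the products in \eqref{eq:U} and \eqref{eq:L} tend to zero as $t\to\infty$ for each fixed starting index. Also $v_{s,t}\to0$ by dominated convergence. The weights in both sums have bounded total mass, and $\phi_k\to0$. Hence \eqref{eq:U} shows that (a) implies (b), and \eqref{eq:L} shows the converse.

Let $\bar\Theta_t$ be the deterministic sequence produced by the same update from $\bar\Theta_0=0$, with the constant coefficients $A^i$ and $b^i$. These coefficients satisfy Assumption~\ref{as:mix}, so $\bar\Theta_t$ is bounded by \eqref{eq:U}. The difference $Y_t=\Theta_t-\bar\Theta_t$ satisfies the recursion of Lemma~\ref{lem:net} with $D_t=0$ and
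\[
\Xi_t^i=(A^i(X_t)-A^i)u_t^i+b^i(X_t)-b^i .
\]
Here $u_t^i$ is $(W_t\bar\Theta_t)^i$ for \eqref{eq:one} and $\bar\Theta_t^i$ for \eqref{eq:two}. The noise has level $\sigma_0=\Am\sup_t|\bar\Theta_t|+b_{\max}$. Therefore $\E|Y_t|^2\le N\|Y_t\|_*^2=O(\psi_{s,t}^2+v_{s,t})$, which tends to zero. Summing $v_{s,t+1}=(1-2\lambda\alpha_t)v_{s,t}+\alpha_t^2$ gives $2\lambda\sum_t\alpha_tv_{s,t}\le\sum_t\alpha_t^2$. It follows that $\sum_t\alpha_t|Y_t|^2<\infty$ almost surely.

Fix such an outcome and write $x_t=|Y_t|$. Then $\liminf_tx_t=0$ and $x_{t+1}\le x_t+\alpha_t(\Am x_t+2\sigma_0)$. Suppose that $\limsup_tx_t>3\delta>0$. There are then infinitely many disjoint intervals $[m,n]$ with $x_m<\delta$, $x_n>3\delta$, and $\delta\le x_k\le3\delta$ for $m<k<n$. With $c=3\Am\delta+2\sigma_0$, each of them satisfies $2\delta\le c\sum_{k=m}^{n-1}\alpha_k$. Once $c\alpha_m\le\delta$, this gives $\sum_{m<k<n}\alpha_kx_k^2\ge\delta^3/c$, contradicting summability.

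Thus $Y_t\to0$ almost surely and in mean square. Each of (b) and (c) is therefore equivalent to $\bar\Theta_t\to\1\theta^{*\top}$. If the agents converge to a common limit with positive probability, the deterministic rows of $\bar\Theta_t$ have a common limit. Then (c), and hence (a), holds for that vector.\done

We use two standard facts about matrix products.

\begin{lemma}\label{lem:doeblin}
(i) Suppose that nonnegative $N\times N$ matrices have positive diagonals and positive entries at least $w$, and that their graphs are uniformly strongly connected with length $L$. Then every entry of a product of $NL$ consecutive matrices is at least $w^{NL}$.

(ii) Let $W_k$ be stochastic and $0<\varepsilon\le1$. Suppose that $W_{k,k+n}\ge\varepsilon\1p_k^\top$ entrywise for every $k$, where each $p_k$ is a stochastic vector. Then $\|(p-p')^\top W_{s,t}\|_1\le2(1-\varepsilon)^{\lfloor(t-s)/n\rfloor}$ for all stochastic vectors $p,p'$.
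\end{lemma}

{\bf Proof of Lemma~\ref{lem:doeblin}:}
For (i), the set of agents reached from a given agent never shrinks, and it grows within every $L$ steps until it contains all agents. Each entry of the product thus contains a term with $NL$ positive factors. For (ii), write a block as $\varepsilon\1p_k^\top+(1-\varepsilon)W'$ with $W'$ stochastic. A row vector with zero sum annihilates the first term. Stochastic matrices preserve its sum and do not increase its $1$-norm.\done

{\bf Proof of Corollary~\ref{cor:pi}:}
Lemma~\ref{lem:doeblin} applies with $n=NL$ and $\varepsilon=w_{\min}^{NL}$. Since $\pi_k^\top=\pi_t^\top W_{k,t}$, each row of $W_{k,t}$ is within $2(1-\varepsilon)^{\lfloor(t-k)/n\rfloor}$ of $\pi_k^\top$ in $1$-norm. Letting $t\to\infty$ proves uniqueness. The sum of these distances over $k$ is at most $\kappa$, which proves \eqref{eq:pi}. When $A^i=A$, we have $G^\top\pi_k=A\theta^*+\sum_j\pi_k^jb^j$. With $\nu=1/\alpha_0$, the convergence criterion now follows from Theorem~\ref{thm:iff} and the invertibility of $A$. For the last assertion, sufficiency is immediate, and necessity follows by taking one $b^j$ nonzero at a time.\done

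\subsection{Push-SA}

{\bf Proof of Theorem~\ref{thm:push}:}
Set $T=0$ in the fixed step-size case. The matrices $\hat W_t=[\hat w_t^{ij}]$ are column stochastic, so $\sum_iy_t^i=N$. By Lemma~\ref{lem:doeblin}(i), every entry of $\hat W_{k,k+NL}$ is at least $N^{-NL}$. This gives $y_t^i\ge N^{-NL}$ for $t\ge NL$. For smaller $t$, the self-arcs give $y_t^i\ge N^{-t}$.

Following \cite{LGL}, put $\tilde w_t^{ij}=\hat w_t^{ij}y_t^j/y_{t+1}^i$. The matrix $\tilde W_t$ is stochastic, and \eqref{eq:push} becomes
\begin{equation}\label{eq:ratio}
\Delta_{t+1}^i=\sum_j\tilde w_t^{ij}\Big(\Delta_t^j+\frac{\alpha_t}{y_t^j}F_t^j\Big),\qquad F_t^j=A^j(X_t)\Delta_t^j+g^j(X_t).
\end{equation}

\emph{Boundedness.} Let $J_t=i$, and draw $J_k$ from row $J_{k+1}$ of $\tilde W_k$ for $k=t-1,\ldots,T$. Put $a_k=\alpha_k/y_k^{J_k}\le\alpha_*$, and define
\[
z_T=\Delta_T^{J_T},\qquad z_{k+1}=z_k+a_k\big(A^{J_k}(X_k)z_k+g^{J_k}(X_k)\big).
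\]
The induction in the proof of Lemma~\ref{lem:net}, with \eqref{eq:ratio} in place of \eqref{eq:mixture}, gives $\Delta_t^i=\E_Jz_t$. For a fixed path, apply Lemma~\ref{lem:path}(i), with $\bar a_k=\alpha_*$, to the initial value and to each input $a_kg^{J_k}(X_k)$. This yields
\[
(\E\|z_t\|^2)^{1/2}\le Ke_T+K\sigma\sum_{k=T}^{t-1}a_k\prod_{l=k+1}^{t-1}(1-\lambda a_l)\le K\Big(e_T+\frac\sigma\lambda\Big).
\]
The same bound holds for $e_t$. Hence $\|F_t\|_*\le S$ for $t\ge T$.

\emph{Disagreement.} Let $m_t=\frac1N\sum_j\tilde\theta_t^j-\theta^*=\Delta_t^\top y_t/N$ and $c_t=\|\Delta_t-\1m_t^\top\|_*$. The factors $y$ telescope in products of the $\tilde W_k$, so
\[
(\tilde W_{k,k+NL})^{ij}=(\hat W_{k,k+NL})^{ij}\frac{y_k^j}{y_{k+NL}^i}\ge N^{-NL}\frac{y_k^j}N .
\]
By Lemma~\ref{lem:doeblin}(ii) and $N^{-NL}\le1/2$, each row of $(I-\1y_t^\top/N)\tilde W_{k,t}$ has $1$-norm at most $4\rho^{t-k}$. Unrolling \eqref{eq:ratio} gives
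\begin{equation}\label{eq:c}
c_t\le4\rho^{t-T}e_T+\frac{4S}{y_{\min}}\sum_{k=T}^{t-1}\alpha_k\rho^{t-k}\le4\rho^{t-T}e_T+C_3\alpha_t .
\end{equation}
The last step uses $\alpha_k\le(1+t-k)\alpha_t$, which holds for both step-size rules.

\emph{The average.} Averaging \eqref{eq:push} over the agents gives $m_{t+1}=m_t+\alpha_t(M_tm_t+\xi_t+D_t)$, where
\[
M_t=\frac1N\sum_jA^j(X_t),\qquad \xi_t=\frac1N\sum_jg^j(X_t),\qquad D_t=\frac1N\sum_jA^j(X_t)(\Delta_t^j-m_t).
\]
Since $\sum_jg^j=0$, $\xi_t$ is a noise of level $\sigma$. Also $(\E\|D_t\|^2)^{1/2}\le\Am c_t$ and $(\E\|m_T\|^2)^{1/2}\le e_T$. By linearity and both parts of Lemma~\ref{lem:path},
\begin{equation}\label{eq:pe}
e_t\le c_t+K\psi_{T,t}e_T+K\sigma\sqrt{17\tau v_{T,t}}+K\Am\sum_{k=T}^{t-1}\alpha_k\psi_{k+1,t}c_k .
\end{equation}

For a fixed step-size, \eqref{eq:c} bounds the last sum by $4\alpha e_0/(1-\rho)+C_3\alpha/\lambda$. Together with \eqref{eq:vf}, this proves Case 1).

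For the time-varying step-size, $\alpha_T\le(1+t-T)\alpha_t$ and $(1+n)\rho^n\le1/(1-\rho)$. So \eqref{eq:c} gives $c_t\le C_5\alpha_t$. By \eqref{eq:psi}, with $q'=\min\{q,1\}$,
\[
\sum_{k=T}^{t-1}\alpha_k^2\psi_{k+1,t}\le\frac{2\alpha_0^2}{t^{q'}}\sum_{k=T}^{t-1}\frac1{k+1}\le\frac{2\alpha_0^2\log t}{t^{q'}} .
\]
Substituting these bounds and \eqref{eq:vv} in \eqref{eq:pe} proves Case 2).\done

\end{document}
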